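\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\be}{\mathbf e}
\newcommand{\bS}{\mathbf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ols}{\hat\beta^{\mathrm{OLS}}}
\newcommand{\Corr}{\operatorname{Corr}}

\title{Least Squares as a Linear Program:\\ A Rate--Distortion Law for Quadrangle Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
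\noindent
Malandii and Uryasev proposed a piecewise-linear error, minimized by a linear program (LP), as a substitute for ordinary least squares (OLS). This paper determines how good any such substitute can be. We consider all regular polyhedral errors of the residual vector that are chosen independently of the data.

Suppose that the error has at most $e^{Rn}$ linear pieces after all coefficients but one slope are minimized out. For Gaussian data with $n$ observations and $o(n)$ regressors, the best asymptotic efficiency of that slope relative to OLS is exactly $1-e^{-2R}$, Shannon's rate--distortion bound. The bound has a finite-sample form, and it is attained by coherent quadrangles whose statistic is the mean. After a random rotation, the same law governs the distance to OLS on every data set of full rank.

We also find the order of the number of inequalities that the LP needs. Efficiency $1-\delta$ costs $\Theta(n\log(1/\delta))$ inequalities, for a fixed number of Gaussian regressors and log-concave noise whose score has a bounded density and more than two moments. The upper bound rests on an exact LP of size $O(n\log K)$ for equally weighted composite quantile regression with $K$ levels, $2\le K\le n$. Uniform root-$n$ estimation of the conditional mean in bounded two-sample models costs $\Theta(n\log n)$ inequalities if the error is law invariant. For a randomized error that is not law invariant, $2n+2$ suffice.
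\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Malandii and Uryasev \cite{MU} introduced the biased mean quadrangle and presented its zero-bias member as a linear programming counterpart of OLS. Its \emph{superexpectation (SE) error} is
\[
\cE_0(Z)=\max\{\E[Z_+],\E[Z_-]\}.
\]
The associated statistic is the mean, the risk is coherent, and regression on $n$ observations is an LP with $2n+2$ inequalities. The objective involves only the residuals, so it can be combined with any linear or integer constraints on the coefficients. They ask whether this error estimates the conditional mean. They prove that, at the population level, it does so in linear models whose noise is independent of the regressors. Behind this lies a general question:
\begin{center}
\emph{How close to least squares can a regression come if its error is an LP of a given size?}
\end{center}
Closeness has three natural meanings.
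\begin{itemize}
\item \emph{Agreement:} by how many standard errors do the two fits differ on the same data?
\item \emph{Efficiency:} what fraction of the information in the sample does the LP use?
\item \emph{Validity:} does the LP find the conditional mean when the shape of the noise depends on the regressors?
\end{itemize}
We treat all three. Throughout, the error is a function of the residuals, chosen before the data are seen. Some rule of this kind is needed, because the normal equations are themselves linear constraints.

\paragraph{Piecewise-Linear Errors.}
Regression with a general convex error is part of the Risk Quadrangle framework \cite{RU,GMRU}. The following earlier results are the closest to ours.
\begin{enumerate}
\item Particular LP estimators are well understood. SE regression is Boscovich's estimator, whose slopes have Gaussian efficiency $2/\pi$ \cite{KB}. Composite quantile regression can do better, at the price of a larger LP \cite{K84,ZY}. The best convex expected loss, with no limit on complexity, is found in \cite{FKXS}. Consistent expected losses are characterized in \cite{DFZ}.
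\item Ben-Tal and Nemirovski \cite{BN} showed that uniform approximation of the Euclidean norm within a factor $1+\delta$ takes $\Theta(n\log(1/\delta))$ inequalities. Their lower bound does not answer our question, since a good regression error need not approximate that norm uniformly. Huber's loss is an example. We use their construction and, like them and Goemans \cite{G}, we bound the size of an LP by counting faces.
\item Sorting networks give LPs of size $O(n\log n)$ for convex weighted sums of order statistics \cite{G,KP}. Random linear maps are a standard tool for least squares \cite{S} and for embedding $\ell_2$ in $\ell_1$ \cite{FLM}.
\item Rate--distortion bounds are familiar in inference from compressed data \cite{HA}. Here the data are not compressed, since the LP sees every observation exactly. A code appears for a different reason: the dual solutions of the LP form a finite set of possible score vectors.
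\end{enumerate}

\paragraph{Contributions.}
Call $R$ the \emph{rate} of an error if it has about $e^{Rn}$ linear pieces after the intercept and all slopes but one are minimized out. Call the number of inequalities in its LP the \emph{size}.
\begin{enumerate}
\item \emph{The rate--distortion law.} For Gaussian data, or for any randomly rotated data set of full rank, we bound from below the mean square distance of a slope from OLS, measured in standard errors (Theorem~\ref{th:angle}). With $o(n)$ regressors, the best limit at rate $R$ is exactly $1/(e^{2R}-1)$, and the best Gaussian efficiency is exactly $1-e^{-2R}$ (Theorem~\ref{th:law}). The lower bound assumes neither separability, symmetry, nor homogeneity of the error.

\item \emph{An LP of optimal order for mixed quadrangles.} Equally weighted composite quantile regression with $K$ levels, $2\le K\le n$, has an exact LP of size $O(n\log K)$. This order is optimal (Theorem~\ref{th:lp}). The earlier formulations known to us have sizes of order $nK$ and $n\log n$.

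\item \emph{General noise.} For a fixed number of Gaussian regressors and noise of finite Fisher information, the loss of information is at least the distortion--rate function of the score. If the noise is log-concave and its score has a bounded density and more than two moments, efficiency $1-\delta$ costs size $\Theta(n\log(1/\delta))$ (Theorem~\ref{th:noise}). For one Gaussian regressor we also find the exact optimal efficiency of law-invariant errors at each rate (Theorem~\ref{th:inv}).

\item \emph{The conditional mean.} Every law-invariant LP regression of linear size is inconsistent in some bounded two-sample model. Uniform root-$n$ consistency over these models requires size of order $n\log n$, and that size suffices. In contrast, the LP of \cite{MU} is uniformly root-$n$ consistent there once the data are randomly rotated (Theorem~\ref{th:mean} and Corollary~\ref{cor:mean}).
\end{enumerate}

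\paragraph{Outline.}
Section~\ref{sec:back} defines size and rate and collects the known results that we use. Section~\ref{sec:law} proves the rate--distortion law. Section~\ref{sec:noise} constructs the small LP and treats general noise. Section~\ref{sec:mean} deals with the conditional mean. Section~\ref{sec:case} works through examples, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical Background}\label{sec:back}

This section fixes two measures of the complexity of an error and then states four classical theorems. A random variable on $n$ equally likely scenarios is a vector $r\in\R^n$, with mean $\bar r$ and Euclidean norm $|r|$. The vector of ones is $\one$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

\subsection{Errors, Size, and Rate}

\begin{Def}[Regular polyhedral error]
An \emph{error} is a maximum $\cE:\R^n\to\R$ of finitely many affine functions such that $\cE(0)=0$ and $\cE(r)>0$ for $r\ne0$. It is \emph{law invariant} if it is invariant under permutations of the coordinates. It is \emph{homogeneous} if $\cE(\lambda r)=\lambda\cE(r)$ for all $\lambda>0$.
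\end{Def}

The quadrangle of $\cE$ has deviation $\cD(r)=\min_t\cE(r-t\one)$, risk $\bar r+\cD(r)$, and regret $\bar r+\cE(r)$. Its statistic is the set of minimizing $t$. As in \cite{MU}, the quadrangle is \emph{coherent} if its risk is homogeneous and nondecreasing. Conversely, let $\cD$ be convex, polyhedral, invariant under adding constants, zero on constants, and positive elsewhere. Then $\cD(r)+|\bar r|$ is an error with deviation $\cD$ and statistic $\bar r$. We call the result the \emph{mean quadrangle of $\cD$}.

Given an $n\times d$ matrix $\bX$ and a response $y\in\R^n$, the regression problem is
\begin{equation}\label{eq:reg}
\min_{\beta_0,\beta}\ \cE(y-\beta_0\one-\bX\beta).
\end{equation}
We write $\hat\beta$ for any measurable choice of optimal slopes. The optimal slopes depend on $\cE$ only through $\cD$. The deviation of the SE error is $\cD_0(r)=\|r-\bar r\one\|_1/(2n)$ \cite{MU}.

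\begin{Def}[Size]
The \emph{size} of a convex polyhedral function, possibly taking the value $+\infty$, is the least $m$ such that its epigraph is a linear image of a polyhedron defined by $m$ inequalities and any number of equations.
\end{Def}

Size is subadditive under sums. It does not increase under affine substitution, addition of an affine function, or partial minimization.

\begin{Def}[Profile and rate]
For a subspace $L$ containing $\one$, the \emph{profile} of $\cE$ is
\[
\cE_L(y)=\min_{v\in L}\cE(y-v).
\]
Its \emph{pieces} are the affine functions in its irredundant representation as a maximum. Let $N_d(\cE)$ be the largest number of pieces over all such $L$ of dimension $d$. A sequence of errors on $\R^n$ has \emph{rate at most $R$} if $\limsup_n n^{-1}\log N_d(\cE)\le R$.
\end{Def}

In applications, $L$ is spanned by $\one$ and all columns of $\bX$ but one. For $d=1$ the profile is the deviation. We denote by $a(y)$ the gradient of a piece of $\cE_L$ that is active at $y$, with ties broken lexicographically.

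\begin{Prop}[Properties of the Profile]\label{prop:profile}
Let $\cE$ be an error of size at most $m$.
\begin{enumerate}
\item[(a)] $N_d(\cE)\le2^m$.
\item[(b)] If $y\notin L$, then $a(y)\in L^\perp$ and $\ip{a(y)}{y}\ge\cE_L(y)>0$.
\item[(c)] If $\ip{a(y-tx)}{x}>0$, then every minimizer of $b\mapsto\cE_L(y-bx)$ is at least $t$. If $\ip{a(y-tx)}{x}<0$, then every minimizer is at most $t$.
\item[(d)] Let $\cE$ be law invariant, $L=\R\one$, and let $y$ have distinct entries. When the observations are ordered by $y_i$, the entries of $a(y)$ are nondecreasing. The lengths $n_k$ of their runs of equal values satisfy $n!/\prod_kn_k!\le N_1(\cE)$. For $0<\eta<1$, the fraction of observations in runs shorter than $\eta n$ is at most
\[
\frac{1+n^{-1}\log N_1(\cE)}{\log(1/\eta)}.
\]
\end{enumerate}
\end{Prop}

\begin{proof}
(a) The epigraph of $\cE_L$ is a linear image of a polyhedron with $m$ inequalities. That polyhedron has at most $2^m$ nonempty faces, and distinct facets of the image have distinct faces as preimages.

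(b) The profile is constant along $L$, so its gradients lie in $L^\perp$. The minimum defining $\cE_L(y)$ is attained, so it is positive. Finally, $0=\cE_L(0)\ge\cE_L(y)-\ip{a(y)}{y}$.

(c) Use $\cE_L(y-bx)\ge\cE_L(y-tx)+(t-b)\ip{a(y-tx)}{x}$.

(d) Exchanging $y_i$ and $y_j$ does not change $\cD(y)$. The subgradient inequality then gives $(a_i-a_j)(y_i-y_j)\ge0$. Every permutation of $a(y)$ is the gradient of a piece, which bounds the multinomial coefficient. Since $n!\ge(n/e)^n$ and $n_k!\le n_k^{n_k}$, we get
\[
\sum_k\frac{n_k}{n}\log\frac n{n_k}\le1+\frac1n\log N_1(\cE).
\]
Markov's inequality gives the last claim.
\end{proof}

Part (c) turns a statement about an estimator into one about the sign of a score statistic. This device goes back to Hodges and Lehmann \cite{HL}.

\subsection{Approximation, Sorting, Coding, and Quantiles}

\begin{Th}[Polyhedral Approximation \cite{BN}]\label{th:BN}
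For $0<\delta\le1$ there is a homogeneous error $g$ on $\R^k$ of size at most $Ck\log(2/\delta)$ such that $|r|\le g(r)\le(1+\delta)|r|$.
\end{Th}

\begin{Th}[Sorting Principle \cite{G,KP}]\label{th:sort}
Let $F(u,z)$ be convex, polyhedral, and symmetric in $u\in\R^k$. If its restriction to $u_1\le\dots\le u_k$ has size $m$, then $F$ has size at most $m+Ck\log(2k)$.
\end{Th}

We recall the argument, because the principle is usually stated for polytopes. Take a sorting network with $O(k\log(2k))$ comparators \cite{AKS}. Replace each comparator $(s,t)\mapsto(s',t')$ by the constraints $s'+t'=s+t$, $t'\ge s$, $t'\ge t$, and require the final output $u'$ to be sorted. Each $(s,t)$ is a convex combination of $(s',t')$ and $(t',s')$, so $F(u,z)\le F(u',z)$. The true sorting of $u$ is feasible and gives equality.

For a real random variable $S$ of finite variance, let $D_S(R)$ be the infimum of $\E(S-A)^2$ over all $A$ whose mutual information with $S$ is at most $R$ nats. This \emph{distortion--rate function} is nonincreasing, and it is continuous for $R>0$.

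\begin{Th}[Coding and Covering \cite{B71,W}]\label{th:code}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\bS$ consist of $n$ independent copies of $S$. Every $V\subset\R^n$ with at most $e^{Rn}$ points satisfies $\E\min_{v\in V}|\bS-v|^2\ge nD_S(R)$.
\item[(b)] If $S$ has a density bounded by $M$, then $D_S(R)\ge e^{-2R}/(2\pi eM^2)$.
\item[(c)] For fixed $0<\vartheta<\pi/2$, the unit sphere of $\R^B$ can be covered by $(\sin\vartheta)^{-B}e^{o(B)}$ caps of angular radius $\vartheta$.
\end{enumerate}
\end{Th}

Let $\rho_\alpha(z)=|z|/2+(\alpha-1/2)z$. For levels $\alpha_k\in(0,1)$ and positive weights $w_k$ with sum one, the \emph{mixed quantile deviation} is
\begin{equation}\label{eq:mixed}
\cD(r)=\sum_{k=1}^Kw_k\min_{t_k}\frac1n\sum_{i=1}^n\rho_{\alpha_k}(r_i-t_k)
=\sum_{k=1}^Kw_k(1-\alpha_k)\bigl(\mathrm{CVaR}_{\alpha_k}(r)-\bar r\bigr).
\end{equation}
Its risk is a convex combination of the mean and of CVaRs. Its mean quadrangle is therefore coherent and law invariant. Its slopes are those of composite quantile regression.

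\begin{Th}[Composite Quantile Regression \cite{K84,ZY}]\label{th:cqr}
Consider i.i.d.\ observations from a linear model with a fixed number of regressors of identity covariance and independent noise $\varepsilon$. Suppose that the noise density $p$ is continuous and positive at its $\alpha_k$-quantiles $q_k$. Put $A=\sum_kw_k1\{\varepsilon>q_k\}$. For the deviation \eqref{eq:mixed}, $\sqrt n(\hat\beta_j-\beta_j)$ is asymptotically centered normal with variance $\operatorname{Var}(A)/(\sum_kw_kp(q_k))^2$.
\end{Th}

\section{The Rate--Distortion Law}\label{sec:law}

This section compares the solution of \eqref{eq:reg} with the OLS solution on the same data. The data have \emph{full rank} if $[\one,\bX,y]$ has rank $d+2$. Put $\nu=n-d-1$ and fix a column $X_j$ of $\bX$. Let $L$ be the span of $\one$ and the other columns, let $x$ be the projection of $X_j$ on $L^\perp$, and let $\be$ be the OLS residual vector. The usual standard error of the $j$th slope, and the distance to OLS in these units, are
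\[
\mathrm{se}=\frac{|\be|}{\sqrt\nu\,|x|},\qquad \tau=\frac{\hat\beta_j-\ols_j}{\mathrm{se}}.
\]

\begin{Def}[Spherical data]
A \emph{rotation} is an orthogonal $n\times n$ matrix $Q$ with $Q\one=\one$. Random data are \emph{spherical} if they have full rank almost surely and $(Q\bX,Qy)$ has the law of $(\bX,y)$ for every rotation $Q$.
\end{Def}

There are two main examples. In the \emph{Gaussian model}, the rows of $(\bX,y)$ are i.i.d.\ nondegenerate Gaussian vectors. In the second example, an arbitrary data set of full rank is multiplied by a uniformly random rotation. This changes neither the OLS coefficients nor their standard errors. Let $\cG$ be the $\sigma$-field generated by $L$, $|x|$, and $|\be|$.

\begin{Th}[Angle Formula and Lower Bound]\label{th:angle}
Let the data be spherical, let $\nu\ge2$, and let $\cE$ be an error with $N=N_d(\cE)$. Then $\hat\beta_j$ is almost surely unique, and
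\begin{equation}\label{eq:lower}
\E[\tau^2\mid\cG]\ \ge\ \frac1{(1+2/\nu)N^{2/\nu}-1}.
\end{equation}
If $\cE$ is homogeneous, then
\begin{equation}\label{eq:angle}
\E[\tau^2\mid\cG]=\E[\tan^2\theta\mid L],
\end{equation}
where $\theta$ is the angle between $u$ and $a(u)$, and $u$ is uniform on the unit sphere of $L^\perp$.
\end{Th}

\begin{proof}
Spherical data have the same law as their image under an independent uniform rotation. Hence, given $\cG$, the vectors $x'=x/|x|$ and $\be'=\be/|\be|$ form a uniform orthonormal pair in $L^\perp$, which has dimension $\nu+1$. All probabilities below are conditional on $\cG$.

Both $y-\ols_jX_j-\be$ and $X_j-x$ lie in $L$. Therefore the possible values of $\tau/\sqrt\nu$ are the minimizers of $t\mapsto\cE_L(|\be|(\be'-tx'))$. Fix $t\ne0$ and set
\[
u=\frac{\be'-tx'}{\sqrt{1+t^2}},\qquad w=\frac{t\be'+x'}{\sqrt{1+t^2}},\qquad\text{so that}\qquad x'=\frac{w-tu}{\sqrt{1+t^2}}.
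\]
The pair $(u,w)$ is again a uniform orthonormal pair. Let $a=a(|\be|\sqrt{1+t^2}\,u)$, and let $\theta_t$ be the angle between $a$ and $u$. By Proposition~\ref{prop:profile}(b), $\theta_t<\pi/2$.

The vector $a$ is determined by $u$, while $w$ is uniform on the unit sphere of $L^\perp\cap u^\perp$. Thus $\ip aw=|a|\,\omega\sin\theta_t$, where $\omega$ is independent of $u$ and is distributed as one coordinate of a uniform unit vector in $\R^\nu$. It follows that $\ip a{x'}$ has the sign of $\omega\tan\theta_t-t$. This is almost surely nonzero, because $\omega$ has no atoms. Proposition~\ref{prop:profile}(c), applied to all rational $t\ne0$, gives uniqueness. For each $t\ne0$ it also gives
\begin{equation}\label{eq:tail}
\PP(\tau>\sqrt\nu\,t)\le\PP(\omega\tan\theta_t>t)\le\PP(\tau\ge\sqrt\nu\,t).
\end{equation}
If $\cE$ is homogeneous, then $a=a(u)$, so $\tau$ has the law of $\sqrt\nu\,\omega\tan\theta$. Since $\E\omega^2=1/\nu$, this proves \eqref{eq:angle}.

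In general, let $\theta_*$ be the least angle between $u$ and a nonzero gradient of a piece of $\cE_L$. Then $\theta_*\le\theta_t$, and the law of $\theta_*$ does not depend on $t$. Using \eqref{eq:tail} for both signs of $t$, we see that $|\tau|$ stochastically dominates $\sqrt\nu\,|\omega|\tan\theta_*$. Hence $\E\tau^2\ge\E\tan^2\theta_*$.

On the unit sphere of $\R^{\nu+1}$, a cap of angular radius $\arcsin s$ has measure proportional to
\[
s^\nu\int_0^1z^{\nu-1}(1-s^2z^2)^{-1/2}\,dz.
\]
Comparison with $s=1$ shows that its probability is at most $s^\nu$. A union bound gives $\PP(\sin^2\theta_*\le z)\le Nz^{\nu/2}$, and so
\[
\E\sin^2\theta_*\ge\int_0^{N^{-2/\nu}}(1-Nz^{\nu/2})\,dz=\frac{\nu}{\nu+2}N^{-2/\nu}.
\]
Jensen's inequality for the increasing convex function $z/(1-z)$ yields \eqref{eq:lower}.
\end{proof}

\begin{Cor}[Finite-Sample Efficiency]\label{cor:gauss}
In the Gaussian model with true slopes $\beta$ and $\nu\ge2$, every error of size at most $m$ satisfies
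\begin{equation}\label{eq:eff}
\frac{\E(\ols_j-\beta_j)^2}{\E(\hat\beta_j-\beta_j)^2}\le1-\frac\nu{\nu+2}N_d(\cE)^{-2/\nu}\le1-\frac\nu{\nu+2}\,4^{-m/\nu}.
\end{equation}
\end{Cor}

\begin{proof}
By uniqueness, $\hat\beta_j-\ols_j$ is a function of $(\bX,\be)$. Given $\bX$, the OLS slope is unbiased and independent of $\be$. Also $\E(\ols_j-\beta_j)^2=\E[\mathrm{se}^2]<\infty$. Therefore
\begin{equation}\label{eq:mse}
\E(\hat\beta_j-\beta_j)^2=\E\bigl[\mathrm{se}^2\,(1+\E[\tau^2\mid\cG])\bigr].
\end{equation}
Apply \eqref{eq:lower} and Proposition~\ref{prop:profile}(a).
\end{proof}

The bound in terms of $N_d$ is asymptotically exact. To attain it, we replace the absolute value in the SE deviation by the support function of a good spherical code.

\begin{Th}[Rate--Distortion Law]\label{th:law}
Let $R>0$ and $d=o(n)$. The following statements hold for spherical data, with deterministic $o(1)$ terms that do not depend on the law of the data.
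\begin{enumerate}
\item[(i)] Every sequence of errors of rate at most $R$ has $\E[\tau^2\mid\cG]\ge(e^{2R}-1)^{-1}-o(1)$.
\item[(ii)] There are coherent mean quadrangles of rate at most $R$ with $\E[\tau^2\mid\cG]\le(e^{2R}-1)^{-1}+o(1)$.
\item[(iii)] The SE error has rate at most $\log2$ and satisfies $\E[\tau^2\mid\cG]\le\pi/2-1+o(1)$.
\end{enumerate}
In the Gaussian model, the largest limit of the efficiency in \eqref{eq:eff} at rate $R$ is $1-e^{-2R}$.
\end{Th}

\begin{proof}
Part (i) follows from \eqref{eq:lower}. The last statement follows from (i), (ii), and \eqref{eq:mse}.

\emph{Construction.} Fix $0<\varrho<\sqrt{1-e^{-2R}}$. Choose $\vartheta\in(0,\pi/2)$ with $\sin\vartheta>e^{-R}$ and $\cos\vartheta>\varrho$. By Theorem~\ref{th:code}(c), for large $B$ there is a set $V=-V\subset\R^B$ of at most $e^{RB}$ vectors, each of norm $\sqrt B$, such that
\[
h(z):=\max_{v\in V}\ip vz\ge\sqrt B\,|z|\cos\vartheta.
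\]
Fix $B$ so large that the standard Gaussian mean of $h$ is at least $\varrho B$. Split the $n$ coordinates into blocks of length $B$ and fewer than $B$ remaining coordinates. Let $\|r\|$ be the sum of $h$ over the blocks plus the sum of $|r_i|$ over the remaining coordinates. This norm is the support function of a product polytope $P$. For a standard Gaussian vector $G$ in $\R^n$,
\[
\varrho\|r\|_1\le\|r\|\le\sqrt n\,|r|,\qquad \E\|G\|\ge\varrho(n-B).
\]
Take the mean quadrangle of $\cD(r)=\lambda\|r-\bar r\one\|$ with $\lambda=1/(2n\sqrt B)$. The entries of a subgradient of $\cD$ are at least $-2\lambda\sqrt B=-1/n$. Hence the risk is nondecreasing, and the quadrangle is coherent.

\emph{Rate.} Put $L_0=L\cap\one^\perp$. By LP duality, $F=\cE_L/\lambda$ is the support function of the projection of $P\cap L_0^\perp$ on $\one^\perp$. A vertex of $P\cap L_0^\perp$ lies in the relative interior of a face of $P$ whose affine hull meets $L_0^\perp$ only at that vertex. This face has dimension less than $d$ and determines the vertex. It is a product of faces, fewer than $d$ of which are not vertices. Consequently, with $C_V$ depending only on $V$,
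\[
N_d(\cE)\le e^{Rn}\,2^B\,C_V^{\,d}\sum_{i\le d}\binom ni=e^{Rn+o(n)}.
\]

\emph{Angle.} Realize $u$ as the direction of the projection of $G$ on $L^\perp$. The gradients of $F$ have norm at most $\sqrt n$, and $F(z)\ge\min_{v\in L}\|z-v\|$. By Proposition~\ref{prop:profile}(b),
\begin{equation}\label{eq:cos}
\cos\theta\ge\frac{\min_{v\in L}\|G-v\|}{\sqrt n\,|G|},\qquad\text{and always}\qquad\cos\theta\ge\frac{F(u)}{\sqrt n}\ge\frac\varrho{\sqrt n}.
\end{equation}
Fix $0<\eta<\varrho/3$. On the event $|G|\le(1+\eta)\sqrt n$, a minimizing $v$ satisfies $\|v\|\le2\|G\|\le4n$. This ball of $L$ has an $\eta n$-net, in the norm $\|\cdot\|$, with at most $(1+8/\eta)^d=e^{o(n)}$ points. For each fixed $v$, symmetry and convexity give $\E\|G-v\|\ge\E\|G\|$. Gaussian concentration then gives
\[
\PP\bigl(\|G-v\|<\E\|G\|-\eta n\bigr)\le e^{-\eta^2n/2}.
\]
Thus $\cos\theta\ge(\varrho-3\eta)/(1+\eta)$ outside an event of exponentially small probability, uniformly in $L$. On that event, $\tan^2\theta\le n/\varrho^2$ by \eqref{eq:cos}. Letting $\eta\downarrow0$ and using \eqref{eq:angle}, we obtain $\E[\tau^2\mid\cG]\le\varrho^{-2}-1+o(1)$.

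Part (ii) follows by letting $\varrho$ increase to $\sqrt{1-e^{-2R}}$ slowly enough with $n$. For (iii), take $B=1$ and $V=\{-1,1\}$. Then $\cD=\cD_0$, and the estimates of the rate and the angle hold with $R=\log2$ and $\varrho=\sqrt{2/\pi}$.
\end{proof}

Rotating the data amounts to using the random error $r\mapsto\cE(Qr)$. This error has the same size and the same $N_d$ as $\cE$. The law therefore has a form that involves no statistical model.

\begin{Cor}[Arbitrary Data]\label{cor:data}
For a random error chosen independently of the data, call the supremum of $\E\tau^2$ over all data sets of full rank its \emph{discrepancy}.
\begin{enumerate}
\item[(i)] If $d=o(n)$ and $R>0$, the infimum of the discrepancy under the constraint $N_d(\cE)\le e^{Rn}$ tends to $1/(e^{2R}-1)$.
\item[(ii)] If $n\ge6$, $d\le n/2$, and $m\ge Cn$, the infimum of the discrepancy over random errors of size at most $m$ lies between $e^{-Cm/n}$ and $e^{-cm/n}$.
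\end{enumerate}
\end{Cor}

\begin{proof}
For the lower bounds, average over spherical data and apply \eqref{eq:lower} conditionally on the error. In (ii), use $N_d\le2^m$ and $\nu\ge n/3$.

For the upper bound in (i), rotate the errors of Theorem~\ref{th:law}(ii) at a rate $R'<R$, and let $R'\uparrow R$. For (ii), rotate the error $g$ of Theorem~\ref{th:BN}. Its profile has gradients of norm at most $1+\delta$ and is at least $1$ on unit vectors of $L^\perp$. Hence $\cos\theta\ge1/(1+\delta)$ and $\tan^2\theta\le3\delta$. Apply \eqref{eq:angle} with the smallest $\delta$ that the size bound of Theorem~\ref{th:BN} allows.
\end{proof}

\section{Mixed Quadrangles and General Noise}\label{sec:noise}

When the noise is not Gaussian, the benchmark for efficiency is maximum likelihood. This section shows that the mixed quantile deviations \eqref{eq:mixed} approach it at the optimal order of size, for the log-concave laws of Theorem~\ref{th:noise}. Their usual LP, with $2nK$ inequalities, is too large for this purpose, so we first replace it.

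\subsection{Linear Programming Formulation}

Recall from \cite{MU} that the superexpectation deviation with margin $\xi$ is
\begin{equation}\label{eq:sedev}
\cD_\xi(r)=\frac1n\sum_i(r_i-\bar r-\xi)_+-\xi_-=\frac1{2n}\sum_i\bigl(|r_i-\bar r-\xi|-|\xi|\bigr).
\end{equation}

\begin{Th}[Size of Mixed Quadrangles]\label{th:lp}
For $1\le K\le n$, the function
\[
\Psi(r,t)=\sum_{i=1}^n\sum_{k=1}^K|r_i-t_k|,\qquad(r,t)\in\R^n\times\R^K,
\]
has size at most $Cn\log(2K)$. The same bound holds for \eqref{eq:mixed} with equal weights and arbitrary levels, repetitions allowed. It also holds for every average of $K$ superexpectation deviations. If $\alpha_k=k/(K+1)$ and $K+1$ divides $n$, then \eqref{eq:mixed} has size at least $\frac n2\log_2(K+1)$.
\end{Th}

\begin{proof}
For a vector $z$ of any length $k$, put $\Gamma(z)=\sum_{i<j}|z_i-z_j|$. This function is convex, symmetric, and linear on sorted vectors. By Theorem~\ref{th:sort}, its size is $O(k\log(2k))$.

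Split $r$ into $\lceil n/K\rceil$ blocks of length at most $K$. For a block $u$, let $(u,t)$ be the concatenation of $u$ and $t$. Then
\begin{equation}\label{eq:gini}
\sum_{i,k}|u_i-t_k|=\Gamma(u,t)-\Gamma(u)-\Gamma(t).
\end{equation}
Subtracting convex functions is not possible in an LP in general. However, when $u$ and $t$ are each sorted, the two subtracted terms are linear. On that cone, \eqref{eq:gini} therefore has size $O(K\log(2K))$.

The left side of \eqref{eq:gini} is convex and symmetric in $u$. Theorem~\ref{th:sort} removes the restriction on $u$ at a further cost of $O(K\log(2K))$. Summing over the blocks, with a common $t$, represents $\Psi$ for sorted $t$ with $O(n\log(2K))$ inequalities. One more use of Theorem~\ref{th:sort} removes the restriction on $t$.

The two kinds of deviation are obtained from $\Psi$ by positive scaling, affine substitution, addition of affine terms, and partial minimization.

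For the lower bound, the deviation is the support function of all permutations of a vector with $K+1$ distinct values, each repeated $n/(K+1)$ times. There are at least $((K+1)!)^{n/(K+1)}\ge(K+1)^{n/2}$ such permutations. They have equal norms, so each gives a piece. The face count in Proposition~\ref{prop:profile}(a) completes the proof.
\end{proof}

\begin{rem}[Constants]
The networks of \cite{AKS} have very large constants. Batcher's elementary networks give size $O(n\log^2(2K))$ by the same proof.
\end{rem}

\subsection{Efficiency and Size}

For the rest of this section, $d$ is fixed and
\[
y=\beta_0\one+\bX\beta+\varepsilon.
\]
The entries of $\bX$ are independent standard normal variables. The $\varepsilon_i$ are i.i.d., independent of $\bX$, with an absolutely continuous density $p$. The scores are $S_i=-p'(\varepsilon_i)/p(\varepsilon_i)$. We write $\bS=(S_1,\dots,S_n)$ and $S=S_1$, and we assume that $I=\E S^2$ is finite. The standard normal distribution function is $\Phi$.

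\begin{Def}[Efficiency]
A sequence of regressions \emph{attains efficiency} $\gamma$ if, for every $z>0$,
\[
\limsup_n\PP\bigl(\sqrt n\,|\hat\beta_j-\beta_j|\ge z\bigr)\le2\Phi(-z\sqrt{\gamma I}).
\]
\end{Def}

This definition does not presuppose asymptotic normality. Since $\E[S\,1\{\varepsilon_1>q\}]=p(q)$, the regression in Theorem~\ref{th:cqr} attains efficiency $\Corr(A,S)^2$.

\begin{Prop}[Score Correlation]\label{prop:lan}
For any sequence of errors, put $T_n=\ip{a(\varepsilon)}{\bS}/(\sqrt n\,|a(\varepsilon)|)$, where $L$ is spanned by $\one$ and the columns other than $X_j$. Then, for every $z>0$,
\[
\PP\bigl(\sqrt n\,|\hat\beta_j-\beta_j|\ge z\bigr)\ge2\,\E\,\Phi(-zT_n)-o(1).
\]
\end{Prop}

\begin{proof}
The difference $\hat\beta_j-\beta_j$ minimizes $b\mapsto\cE_L(\varepsilon-bX_j)$, and $L$, $X_j$, $\varepsilon$ are independent. Let $t=z/\sqrt n$. Proposition~\ref{prop:profile}(c) and a change of variables give
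\[
\PP(\hat\beta_j-\beta_j\ge t)\ge\PP\bigl(\ip{a(\varepsilon-tX_j)}{X_j}>0\bigr)\ge\E\bigl[\Lambda_n1\{\ip{a(\varepsilon)}{X_j}>0\}\bigr],
\]
where $\Lambda_n=\prod_ip(\varepsilon_i+tX_{ij})/p(\varepsilon_i)$. Finite Fisher information gives local asymptotic normality \cite[Chapter~7]{V}:
\[
\log\Lambda_n=-t\ip{X_j}{\bS}-z^2I/2+o_{\PP}(1).
\]
Put $\Lambda_n'=\exp(-t\ip{X_j}{\bS}-t^2|\bS|^2/2)$. These variables have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Since $\Lambda_n-\Lambda_n'\to0$ in probability, $\E(\Lambda_n'-\Lambda_n)_+\to0$. We may therefore replace $\Lambda_n$ by $\Lambda_n'$ in the lower bound, with a loss of $o(1)$.

Given $(L,\varepsilon)$, the weight $\Lambda_n'$ shifts the mean of $X_j$ to $-t\bS$. The resulting expectation is $\E\,\Phi(-zT_n)$. The lower tail is treated in the same way, with $-t$ in place of $t$.
\end{proof}

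\begin{Th}[Size of an Efficient LP]\label{th:noise}
\leavevmode
\begin{enumerate}
\item[(i)] If errors of rate at most $R>0$ attain efficiency $\gamma$, then $\gamma\le1-D_S(R)/I$.
\item[(ii)] Suppose that $p$ is log-concave, that $S$ has a bounded density, and that $\E|S|^{2+\kappa}<\infty$ for some $\kappa>0$. There is a constant $C_p$ such that the following holds for $0<\delta\le1/2$. Errors of sizes $m_n$ that attain efficiency $1-\delta$ satisfy
\[
\liminf_n\frac{m_n}n\ge\frac12\log_2\frac1\delta-C_p.
\]
Conversely, a law-invariant coherent mean quadrangle attains efficiency $1-\delta$ with size at most $C_p\,n\log(1/\delta)$ for all large $n$.
\end{enumerate}
\end{Th}

\begin{proof}
(i) Condition on $L$, which is independent of $\bS$. Let $V$ consist of $0$ and the normalized nonzero gradients of the pieces of $\cE_L$. Put $W=\max_{v\in V}\ip v\bS/\sqrt n$ and $w=\E[W\mid L]$. Apply Theorem~\ref{th:code}(a) to the code $w\sqrt n\,V$ and use the point that attains $W$. This gives
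\[
D_S\bigl(n^{-1}\log(N_d(\cE)+1)\bigr)\le I-2w^2+w^2=I-w^2.
\]
Hence $w^2\le I-D_S(R)+o(1)$, uniformly in $L$. We have $W\ge\max\{T_n,0\}$, and $s\mapsto\Phi(-zs)$ is decreasing on $\R$ and convex on $[0,\infty)$. Proposition~\ref{prop:lan} and Jensen's inequality give
\[
\liminf_n\PP\bigl(\sqrt n\,|\hat\beta_j-\beta_j|\ge z\bigr)\ge2\Phi\bigl(-z\sqrt{I-D_S(R)}\bigr).
\]

(ii) For the lower bound, apply (i) along a subsequence, together with Proposition~\ref{prop:profile}(a) and Theorem~\ref{th:code}(b).

For the upper bound, rescale the noise so that $I=1$. Set
\[
\Delta=\sqrt\delta/2,\qquad J=\bigl\lceil\Delta^{-1}(4\,\E|S|^{2+\kappa}/\delta)^{1/\kappa}\bigr\rceil,\qquad
A=\Delta\sum_{k=-J}^J1\{S>k\Delta\}-J\Delta.
\]
Then $|A-S|\le\Delta+|S|1\{|S|>J\Delta\}$. It follows that $\E(A-S)^2\le\delta$, and hence $\Corr(A,S)^2\ge1-\delta$.

By log-concavity, $S$ is a nondecreasing function of $\varepsilon_1$. Thus $\{S>k\Delta\}$ is almost surely the event that $\varepsilon_1$ exceeds its quantile at level $\alpha_k=\PP(S\le k\Delta)$. Discard the levels equal to $0$ or $1$, which changes $A$ by a constant. Use \eqref{eq:mixed} with equal weights at the remaining levels. Theorem~\ref{th:cqr} gives the efficiency. There are at most $2J+1$ levels, and $\log(2J+1)\le C_p\log(1/\delta)$. Theorem~\ref{th:lp} gives the size.
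\end{proof}

\subsection{Law-Invariant Errors}

It is shown in \cite{MU} that biased mean regression reduces to quantile regression. The next theorem gives a statistical counterpart for all law-invariant polyhedral errors with one regressor: at a given rate, none of them outperforms the family of composite quantile regressions. Its analogue in coding theory is Berger's equivalence between permutation codes and entropy-constrained scalar quantizers \cite{B72}.

Let $\gamma_{\rm q}(R)$ be the supremum of $\Corr(A,S)^2$ over all nonconstant $A=\psi(\varepsilon_1)$ of entropy at most $R$, where $\psi$ is nondecreasing and takes finitely many values.

\begin{Th}[Exact Law under Law Invariance]\label{th:inv}
Let $d=1$, $R>0$, and $I<\infty$. The supremum of the efficiencies attained by law-invariant errors of rate at most $R$ is $\gamma_{\rm q}(R)$. The supremum is the same if only the mean quadrangles of \eqref{eq:mixed} are allowed.
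\end{Th}

\begin{proof}
\emph{Attainment.} Up to an affine change, $A=\sum_kw_k1\{\varepsilon_1>q_k\}$ with positive weights of sum one. We may assume that $\operatorname{Cov}(A,S)>0$. Deleting a term with $p(q_k)=0$ preserves this covariance and increases neither the variance nor the entropy of $A$. So we may assume that all $p(q_k)>0$, and Theorem~\ref{th:cqr} gives efficiency $\Corr(A,S)^2$.

The gradients of \eqref{eq:mixed} are the permutations of a single vector. Apart from at most $K$ entries, the multiplicities of its values are $n$ times the probabilities of the values of $A$, up to $O(1)$. By Stirling's formula, the rate is the entropy of $A$.

\emph{Upper bound.} Let $\varphi\in L^2(0,1)$ be the score composed with the quantile function of the noise. We may write $S_i=\varphi(U_i)$, where the $U_i$ are independent, uniform, and ordered like the $\varepsilon_i$. Arrange the observations in this order. Let $\varphi_n$ and $\psi_n$ take the values $S_i$ and $\sqrt n\,a_i(\varepsilon)/|a(\varepsilon)|$, respectively, on $((i-1)/n,i/n]$. Then $T_n=\int\psi_n\varphi_n$.

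We have $\varphi_n\to\varphi$ in $L^2$, in probability. For uniformly continuous $\varphi$ this follows from the Glivenko--Cantelli theorem. The general case follows by $L^2$ approximation and the law of large numbers.

By Proposition~\ref{prop:profile}(b,d), $\psi_n$ is nondecreasing, has mean zero and norm one, and its runs have multinomial coefficient at most $N_1(\cE)\le e^{Rn+o(n)}$. By Proposition~\ref{prop:lan}, it suffices to show that
\[
\limsup_n\int\psi_n\varphi\le\sqrt{I\gamma_{\rm q}(R)}
\]
for every deterministic sequence with these properties.

Fix $\eta\in(0,1)$, and let $E_n\subset(0,1)$ be the union of the runs of length less than $\eta$. Its measure is at most $(1+R+o(1))/\log(1/\eta)$. Merge each maximal stretch of short runs into one cell, and let $\psi_n'$ be the average of $\psi_n$ over the resulting cells. There are at most $2/\eta+1$ cells. Merging does not increase the multinomial coefficient. By Stirling's formula, the cell lengths have entropy at most $R+o(1)$.

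Every subsequence has a further subsequence along which the cell endpoints converge and $\psi_n'$ converges weakly in $L^2$. The limit is a nondecreasing step function with mean zero, norm at most one, and entropy at most $R$. Hence $\limsup\int\psi_n'\varphi\le\sqrt{I\gamma_{\rm q}(R)}$. Finally,
\[
\Bigl|\int(\psi_n-\psi_n')\varphi\Bigr|\le\Bigl(\int_{E_n}\varphi^2\Bigr)^{1/2}.
\]
The upper limit of the right side tends to zero as $\eta\downarrow0$.
\end{proof}

\section{Estimation of the Conditional Mean}\label{sec:mean}

We now drop the independence of the noise and the regressors. Let $\mathcal M$ be the set of laws of $(X,Y)$ with $X$ uniform on $\{-1,1\}$ and $0\le Y\le1$. The linear model is automatically correct: $\E[Y\mid X]=\beta_0+\beta X$ with $\beta=\E[XY]$. The observations are i.i.d.

\begin{Th}[Law-Invariant LPs and the Conditional Mean]\label{th:mean}
Let $n\ge3$.
\begin{enumerate}
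\item[(i)] For every law-invariant error of size at most $m$, there is a law in $\mathcal M$ with
\[
\beta\ge c\,e^{-16m/n}\qquad\text{and}\qquad\PP(\hat\beta\le0)\ge1/400.
\]
If a sequence of such errors has $\liminf m_n/n<\infty$, then there is a single law in $\mathcal M$ with $\beta>0$ and $\limsup_n\PP(\hat\beta\le0)\ge1/400$.
\item[(ii)] For each integer $3\le J\le n$, there is a law-invariant error of size at most $Cn\log J$ such that $|\hat\beta-\ols|\le1/J$ on every sample from $\mathcal M$ in which both values of $X$ occur.
\item[(iii)] There is a law-invariant error of size at most $Cn\log n$ such that $\tau^2\le1/n$ on every data set of full rank, with any number of regressors.
\end{enumerate}
\end{Th}

\begin{proof}
(i) The idea is to hide the difference of the two means inside one run of the gradient. Put $\eta=e^{-4(1+m/n)}$ and $\ell=\eta^2/1024$. For $v\in[\ell,1-\ell]$, let $Y$ be uniform on $[0,1]$ and let
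\[
\E[X\mid Y]=h_v(Y),\qquad h_v=\tfrac1{25}\bigl(1_{(v,v+\ell]}-1_{[v-\ell,v]}\bigr).
\]
This law belongs to $\mathcal M$, and $\beta=\ell^2/25=c\,e^{-16m/n}$. Choose $v$ uniformly at random. The response vector $y$ is independent of $v$. Let $a=a(y)\ne0$, with $L=\R\one$. Let $E$ be the event that $a_i$ takes at most one value on the observations with $y_i\in[v-\ell,v+\ell]$.

We claim that $\PP(E)\ge1/4$. If $n\eta^2<256$, then $2n\ell<1/2$, so the window is empty with probability at least $1/2$. Suppose instead that $n\eta^2\ge256$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function is uniformly within $\eta/16$ of the true one with probability at least $1-2e^{-2}>1/2$. By Proposition~\ref{prop:profile}(a,d), the runs of length at least $\eta n$ contain at least three quarters of the observations. There are at most $1/\eta$ such runs. On the event above, the disjoint intervals spanned by their $y$-values have total length at least $3/4-1/8$. The set of $v$ whose window lies within one of these intervals has measure at least $5/8-2\ell/\eta\ge1/2$. This proves the claim.

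Let $n_+$ and $n_-$ count the observations in the two halves of the window. By Chebyshev's inequality, $|n_+-n_-|\le3\sqrt{n_++n_-}$ with probability at least $8/9$. So this inequality and $E$ hold together with probability at least $5/36$. When they do, the common value $a_*$ on the window satisfies $|a_*|\sqrt{n_++n_-}\le|a|$, and hence
\begin{equation}\label{eq:drift}
\Bigl|\sum_ia_ih_v(y_i)\Bigr|\le\tfrac3{25}|a|<\tfrac18|a|.
\end{equation}

Given $(y,v)$, the variable $Z=\sum_ia_i(X_i-h_v(y_i))$ is a sum of independent centered terms. Its variance $\sigma^2$ is at least $\frac34|a|^2$. A sign with mean $h$ has kurtosis $(1+3h^2)/(1-h^2)$, which is at most $3$ here. Thus $\E Z^4\le3\sigma^4$, and H\"older's inequality gives
\[
\E Z_-=\tfrac12\E|Z|\ge\sigma/(2\sqrt3)\ge|a|/4.
\]
By the Paley--Zygmund inequality, $\PP(Z\le-|a|/8)\ge(\E Z_-)^2/(4\sigma^2)\ge1/48$. Together with \eqref{eq:drift}, this shows that $\sum_ia_iX_i<0$ with probability at least $5/(36\cdot48)>1/400$. In that case $\hat\beta\le0$, by Proposition~\ref{prop:profile}(c). Some fixed $v$ achieves this probability.

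If $m_n/n$ is bounded along a subsequence, use the same $\ell$ for all its terms. Fatou's lemma in $v$ then gives the second statement.

(ii) Put $\Delta=2/J$. Take the mean quadrangle of the average of the deviations \eqref{eq:sedev} with margins $k\Delta$, $|k|\le J$. Each of them is nonnegative and the margin $0$ occurs, so this is a regular error. Theorem~\ref{th:lp}, applied to at most three groups of margins, bounds its size. Up to a positive factor, the deviation is $\sum_i\phi(r_i-\bar r)$, where
\[
\phi(z)=\frac\Delta2\sum_{|k|\le J}\bigl(|z-k\Delta|-|k\Delta|\bigr).
\]
For $|z|\le2$, every subgradient of $\phi$ at $z$ is within $1/J$ of $z$.

Let $x$ be the centered regressor. It satisfies $|x_i|\le2$ and $\|x\|_1=|x|^2>0$. The OLS residuals lie in $[-1,1]$. At slope $\ols+t$ with $|t|\le1/2$, every subgradient in $t$ of $\sum_i\phi(\be_i-tx_i)$ is therefore within $|x|^2/J$ of $t|x|^2$. It has the sign of $t$ when $1/J<|t|\le1/2$. Convexity gives the claim.

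(iii) We use the separable description of the second-order cone from \cite{VDHL}. Let $g$ be the error of Theorem~\ref{th:BN} on $\R^2$ with $\delta=n^{-3}/6$, and define
\[
\cE(r)=\min_{t,s}\Bigl\{t:\ \sum_is_i\le t,\quad g(2r_i,s_i-t)\le s_i+t\ \text{ for all } i\Bigr\}.
\]
This function is law invariant and has size $O(n\log n)$. Feasibility implies $t\ge0$ and $r_i^2\le s_it$, so $\cE(r)\ge|r|$.

Conversely, for $r\ne0$ take $t=|r|/\sqrt{1-3n\delta}$ and $s_i=r_i^2/t+3\delta t$. Then $\sum_is_i=t$, and
\[
4r_i^2+(s_i-t)^2=(s_i+t)^2-12\delta t^2\le(1-3\delta)(s_i+t)^2.
\]
Since $(1+\delta)^2(1-3\delta)\le1$, this point is feasible. Hence $\cE(r)^2\le(1+n^{-2})|r|^2$. The residual $r$ of any solution of \eqref{eq:reg} now satisfies
\[
|\be|^2(1+\tau^2/\nu)\le|r|^2\le\cE(\be)^2\le(1+n^{-2})|\be|^2,
\]
which gives $\tau^2\le1/n$.
\end{proof}

\begin{Cor}[Price of Law Invariance]\label{cor:mean}
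Consider the slope in the class $\mathcal M$.
\begin{enumerate}
\item[(i)] Law-invariant errors of sizes at most $m_n$ can be consistent for every law if and only if $m_n/n\to\infty$.
\item[(ii)] The least size at which law-invariant errors make $\sqrt n(\hat\beta-\beta)$ asymptotically tight, uniformly over $\mathcal M$, is of order $n\log n$.
\item[(iii)] SE regression on randomly rotated data has this uniform tightness with $2n+2$ inequalities.
\end{enumerate}
\end{Cor}

\begin{proof}
OLS is uniformly root-$n$ consistent on $\mathcal M$. Parts (i) and (ii) of Theorem~\ref{th:mean} give (i). They also give (ii): tightness forces $\sqrt n\,e^{-16m_n/n}$ to be bounded, and $J=n$ suffices.

For (iii), $\mathrm{se}=O_{\PP}(n^{-1/2})$ uniformly over $\mathcal M$. Given data of full rank, $\E\tau^2\le\pi/2-1+o(1)$ by Theorem~\ref{th:law}(iii). If both values of $X$ occur and $\be=0$, then every error returns the OLS fit. The remaining case has probability $2^{1-n}$.
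\end{proof}

The argument for (iii) is not tied to $\mathcal M$. Take any i.i.d.\ model with fixed $d$, finite second moments, and a nonsingular covariance of the regressors. Then the rotated SE slopes are within $O_{\PP}(n^{-1/2})$ of the OLS slopes.

\section{Case Studies}\label{sec:case}

This section applies the results to four settings. All numbers come from formulas, and none from simulation.

\subsection{Gaussian Noise}
Let $d$ be fixed. The SE error has rate at most $\log2$ and efficiency $2/\pi\approx0.637$. The best error of rate $\log2$ has efficiency $3/4$. Each further bit per observation divides the optimal loss by four. No LP with $2n+2$ inequalities has asymptotic efficiency above $15/16$.

For $d=1$, Theorem~\ref{th:inv} and the high-rate quantization formula of \cite{GP} show that the optimal loss under law invariance is $(\pi e/6+o(1))e^{-2R}$ as $R\to\infty$. Law invariance thus multiplies the loss by about $1.42$.

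\subsection{Skew-Normal Noise}
The simulation in \cite{MU} uses a Gaussian regressor and skew-normal noise. The derivative of the score of this law lies between two positive constants, so Theorem~\ref{th:noise}(ii) applies. No error of linear size is fully efficient. The best loss of efficiency with $k$ inequalities per observation is $e^{-\Theta(k)}$ as $k\to\infty$. The same holds for logistic noise, whose score is uniformly distributed.

\subsection{Noise That Depends on the Regressor}
Let $X$ be uniform on $\{-1,1\}$, let $W$ be an independent standard exponential variable, and let $Y=X(W-0.9)$. The conditional mean is $0.1X$. The population SE deviation at slope $b$ is $\frac12\E|W-0.9-b|$. By convexity, the SE slope converges to $\log2-0.9\approx-0.207$, which has the wrong sign. The same LP, solved on randomly rotated data, converges to $0.1$ at rate $n^{-1/2}$.

\subsection{Sparse Regression}
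Rotation can also be applied before solving the mixed-integer LP of \cite{MU}. With at most $k$ nonzero slopes, the centered residuals lie in $\binom dk$ subspaces of $\one^\perp$, each of dimension at most $k+1$. Suppose that $k\log(2d)=o(n)$. The concentration proof of Dvoretzky's theorem \cite{FLM} and a union bound show that $\|Qr\|_1/|r|$ is constant on these subspaces up to a factor $1+o_{\PP}(1)$. The rotated program therefore attains the best-subset residual sum of squares up to a factor $1+o_{\PP}(1)$. This observation uses only classical tools.

\section{Conclusions}\label{sec:concl}

The dual solutions of a polyhedral regression form a code, and the quality of the regression is governed by how well this code represents the score. For spherical data with $o(n)$ regressors, this gives an exact trade-off between the number of pieces and the distance to OLS (Theorem~\ref{th:law}). Under the assumptions of Theorem~\ref{th:noise}(ii), the loss of efficiency decays exponentially in the number of inequalities per observation, and no faster. For the conditional mean, law invariance raises the required size from order $n$ to order $n\log n$ (Corollary~\ref{cor:mean}).

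Three questions remain open. Our results for size, unlike those for rate, are sharp only up to constant factors. We have not found the exact optimal efficiency at a given rate for non-Gaussian noise without law invariance. Finally, Theorem~\ref{th:inv} is proved only for one regressor.

\end{document}
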